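# Trap-Free Control Landscapes on the Symplectic Group with One Fully Controlled Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Frobenius distance to a target in $\mathrm{Sp}(2N,\mathbb R)$ has only one local minimum. An optimal control search, however, moves in the space of control fields, where singular controls can create traps that are invisible on the group. This paper treats the landscape in control space for $N$ modes with an arbitrary time-independent quadratic Hamiltonian, when the three quadratic terms of one mode can be modulated without amplitude bounds. Under Kalman's rank condition, which is necessary for controllability, it is shown that for every final time the end-point map is open at every control and is a Serre fibration onto the group. Consequently every target is reached exactly, every local minimum of the error is an exact solution, and every other control is joined to a solution by a path of strictly decreasing error. The solution set has the weak homotopy type of the loop space of $\mathrm U(N)$. Traps are also excluded for sufficiently fine time discretizations at bounded fluence, and for controllable systems with several fully controlled modes at controls that are smooth on some subinterval. An example shows that removing one of the three controls can create a trap.

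## I. Introduction

The success of local searches in optimal control is commonly explained by the topology of the control landscape [1]. The explanation has two parts. The first is kinematic: the cost, as a function of the final propagator, has no suboptimal local minima. The second is dynamical: small changes of the control can move the propagator in every direction. For linear canonical transformations, Wu, Chakrabarti and Rabitz [2] established the first part for the cost

$$\mathcal J(S)=\|S-W\|^2,\qquad S,W\in \mathrm{Sp}(2N,\mathbb R). \tag{1}$$

They inferred that searches for classical and continuous-variable quantum gates should meet no obstruction, in agreement with their simulations [3].

The second part is usually assumed, in the form that the end-point map from controls to propagators is a submersion. This assumption fails at singular controls, and for finite-level systems the failure can produce traps [4]. Results that also cover singular controls are scarce, the best known being for the two-level Landau–Zener system [5]. On the symplectic group even controllability is delicate. The Lie algebra rank condition is not sufficient in general [6], and the criterion of Genoni, Serafini, Kim and Burgarth [7] relies on the long-time recurrence of definite Hamiltonians. Small-time controllability of a single oscillator is proved in [8].

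In this paper we prove the dynamical part for networks of any size with Hamiltonian

$$H(t)=H_0(q,p)+u_1(t)\,q_1^2+u_2(t)\,q_1p_1+u_3(t)\,p_1^2 . \tag{2}$$

Here $H_0$ is any quadratic form, stable or not, and the control amplitudes are unrestricted. The only hypothesis is that the first mode lies in no proper subspace of phase space invariant under $H_0$. Without it the system is not controllable. With it, for every $T>0$, the end-point map is an open surjective Serre fibration (Theorem 1). The landscape of (1) is then free of traps for every target, and a solution can be reached from every control by monotone descent (Theorem 2).

Noncompactness is what makes this possible. On a compact group, if the controls generate a proper closed subgroup, the propagator stays within distance $O(T)$ of that subgroup, so most targets cannot be reached in a short time. The controls in (2) are instead spanned by nilpotent generators of rank one. These make the second variation indefinite at every control, and they allow the couplings in $H_0$ to be amplified and reversed.

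The closest local result is due to Lazrag, Rifford and Ruggiero [9]. They proved second-order openness on the symplectic group along smooth trajectories of the Jacobi equation, with all $N(N+1)/2$ entries of the potential as controls. We follow them in applying the index theory of [10] on short time intervals. Here there are only three controls, the reference control need only be integrable, and the order of degeneracy can grow with $N$. The short-time steering argument is a parametric form of Lie saturation [8, 11], and its physical mechanism is the amplification by squeezing of Arenz et al. [12]. Earlier fibration theorems for end-point maps [13, 14] require the controlled fields to be bracket generating by themselves, or allow the final time to vary. Neither holds here for $N\ge2$. The connectedness of solution sets at fixed time is studied for finite-level systems in [15].

Section II sets up the control system. Section III analyzes the second variation, and Section IV treats steering in short time. Section V proves the main theorems. Section VI considers several controlled modes, Section VII gives examples, and Section VIII concludes.

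## II. Preliminaries on controlled linear Hamiltonian systems

Let $V=\mathbb R^{2N}$ carry the symplectic form $\omega(x,y)=x^TJy$. Write $G=\mathrm{Sp}(2N,\mathbb R)$, let $\mathfrak g$ be its Lie algebra, and put $m=\dim G=N(2N+1)$. For $x,y\in V$ define $x\circ y\in\mathfrak g$ by

$$(x\circ y)z=\omega(x,z)\,y+\omega(y,z)\,x .$$

This identifies $\mathfrak g$ with the symmetric square of $V$. A linear functional $\lambda$ on $\mathfrak g$ is thus a symmetric bilinear form $\lambda(x,y):=\lambda(x\circ y)$. For subspaces $B,B'$ we write $B\circ B'$ for the span of the products. The following identities are checked directly.

**Property 1.** For $S\in G$ and $X\in\mathfrak g$,

$$S(x\circ y)S^{-1}=Sx\circ Sy,\qquad [X,x\circ y]=Xx\circ y+x\circ Xy .$$

In particular $B\circ B$ is a Lie subalgebra whose elements map $V$ into $B$, and

$$[x\circ x,\,y\circ y]=4\omega(x,y)\,x\circ y,\qquad [x\circ x,[x\circ x,X]]=-4\omega(x,Xx)\,x\circ x. \tag{3}$$

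A *port* is a subspace $E\subset V$ on which $\omega$ is not identically zero. We study

$$\dot S=(A+u(t))S,\qquad A\in\mathfrak g,\quad u(t)\in\mathfrak h=E\circ E . \tag{4}$$

System (2) is the case where $E$ is the $(q_1,p_1)$-plane.

Fix $T>0$. The control space $\mathcal U$ is any one of the Banach spaces $L^p([0,T],\mathfrak h)$ with $1\le p\le\infty$, or $C^\nu([0,T],\mathfrak h)$ with $\nu=0,1,2,\dots$. For an interval $\Delta\subset[0,T]$, let $S_u(t)$ solve (4) with the value $I$ at the left end of $\Delta$, and let $F_\Delta(u)$ be its value at the right end. The *end-point map* is $F=F_{[0,T]}$. A *trap* is a local minimum of $\mathcal J\circ F$ that is not a global minimum.

Put $E_{-1}=0$ and $E_j=E+AE+\dots+A^jE$. Kalman's rank condition is

$$E_{2N-1}=V. \tag{K}$$

**Property 2.** Condition (K) is necessary for controllability. Indeed, the nonzero subspace $E_{2N-1}$ is invariant under $A$ and under $\mathfrak h$, so every reachable propagator preserves it.

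A *variation* on $\Delta$ is a smooth $\mathfrak h$-valued function $h$ with compact support in the interior of $\Delta$. Put $\tilde h=S_u^{-1}hS_u$. Then $S_{u+h}=S_uR$, where $\dot R=\tilde hR$. The Dyson and Magnus series for $R$ give the next property.

**Property 3.** The map $\Phi_u(h)=\log\big(F_\Delta(u)^{-1}F_\Delta(u+h)\big)$ has the expansion $L_uh+Q_u(h)+O(\|h\|^3)$, where

$$L_uh=\int\tilde h(t)\,dt,\qquad Q_u(h)=\frac12\iint_{s<t}[\tilde h(t),\tilde h(s)]\,ds\,dt. \tag{5}$$

On a finite-dimensional space of variations, $\Phi_u$ is analytic near $0$. Together with its derivatives, it depends continuously on the trajectory $S_u$ in the uniform norm, and hence on $u\in L^1$.

The control $u$ is *singular* if $L_u$ is not onto $\mathfrak g$. Singular controls cannot be avoided. If $u$ is constant, the centralizer of $A+u$ in $\mathfrak g$ has dimension at least $N$. For (2) with $N\ge4$ it therefore contains some $C\neq0$ with $\mathrm{Tr}(C\mathfrak h)=0$, and then $\mathrm{Tr}(C\,L_uh)=0$ for all $h$.

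The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We use the following result of Agrachev and Sachkov [10, Ch. 20].

**Property 4.** Let $Q:\mathbb R^d\to\mathbb R^l$ be a quadratic map such that $\lambda Q$ has index at least $l$ for every nonzero functional $\lambda$. Then $Q$ has a regular zero, that is, a point $a$ with $Q(a)=0$ and $DQ(a)$ onto.

## III. Hessian analysis of the end-point map

Fix an interval $\Delta$ and a control $u\in L^1$, and let $b(t)$ be the restriction of $S_u(t)^{-1}$ to $E$. By (3) and (5), the kernel of $\lambda Q_u$ is a product of a value of $\omega$ and a value of $\lambda$. Since $\omega(x,x)=0$, its leading part cannot be definite, however high the order to which the second factor vanishes.

**Lemma 1.** *Suppose that for an interior time $t_0$, an integer $k\ge0$ and a nonzero bilinear form $M$ on $E$,*

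$$\lambda\big(b(t)x,\,b(s)y\big)=(t-s)^k\big(M(x,y)+o(1)\big)\qquad(t,s\to t_0) \tag{6}$$

*for all $x,y\in E$. Then $\lambda Q_u$ has infinite index on the variations supported in any neighborhood of $t_0$.*

**Proof:** Since $\lambda$ is symmetric, $M(y,x)=(-1)^kM(x,y)$. Both $\omega$ and $M$ are nonzero polynomials on $E\times E$, so we can choose $x,y\in E$ with $c=\omega(x,y)M(x,y)\ne0$. For $\phi,\psi\in C_c^\infty(0,1)$ take

$$h_\tau(t)=\phi\Big(\frac{t-t_0}{\tau}\Big)\,x\circ x+\psi\Big(\frac{t-t_0}{\tau}\Big)\,y\circ y .$$

For $z,z'\in\{x,y\}$, equations (3) and (6) give

$$\lambda\big([\,b(t)z\circ b(t)z,\ b(s)z'\circ b(s)z'\,]\big)=4(t-s)^k\big(\omega(z,z')M(z,z')+o(1)\big).$$

The leading coefficient vanishes when $z=z'$. The two mixed terms combine to give

$$\lim_{\tau\to0}\tau^{-k-2}\lambda Q_u(h_\tau)=2c\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\,(t-s)^k\phi(t)\psi(s)\,ds\,dt .$$

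Choose $\psi=-c\,\phi^{(k+1)}$. The $(k+1)$-st distributional derivative of $\operatorname{sgn}(r)r^k$ is $2\,k!\,\delta$, so the limit equals $-4c^2k!\int\phi^2$. On any finite-dimensional space of functions $\phi$, the form $\lambda Q_u(h_\tau)$ is therefore negative definite for small $\tau$. ∎

We now verify (6). The argument does not differentiate $u$.

**Lemma 2.** *Assume* (K). *For every $u\in L^1$ and every $\lambda\neq0$, the form $\lambda Q_u$ has infinite index.*

**Proof:** Write $S=S_u$ and $\lambda_t(x,y)=\lambda(S(t)^{-1}x,S(t)^{-1}y)$.

Suppose first that $\lambda_t(E,V)=0$ for all $t$, that is, $S(t)^{-1}E\subset\ker\lambda$. We have

$$\frac{d}{dt}S^{-1}z=-S^{-1}Az-S^{-1}u z,\qquad u(t)z\in E .$$

By induction on $j$ and continuity in $t$, it follows that $S(t)^{-1}E_j\subset\ker\lambda$ for all $j$ and $t$. Then (K) forces $\lambda=0$, a contradiction.

Hence there is a least $k$ such that $\lambda_{t_0}(E,E_k)\ne0$ at some interior time $t_0$. Then $\lambda_t(E,E_{k-1})=0$ for all $t$, and $M(x,y)=\lambda_{t_0}(x,A^ky)/k!$ is nonzero on $E$.

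For $y\in E$, the vector $z(t)=S(t)S(s)^{-1}y$ satisfies

$$z(t)=e^{(t-s)A}y+\int_s^te^{(t-r)A}u(r)z(r)\,dr .$$

Both $y$ and $u(r)z(r)$ lie in $E$. Expanding the exponentials gives

$$z(t)\equiv(t-s)^k\Big(\frac{A^ky}{k!}+O\Big(|t-s|+\Big|\int_s^t|u|\Big|\Big)\Big)\pmod{E_{k-1}} .$$

Since $\lambda(b(t)x,b(s)y)=\lambda_t(x,z(t))$, this proves (6), and Lemma 1 applies. ∎

Negative definiteness on a fixed finite-dimensional space is an open condition on $\lambda$. By compactness of the unit sphere of functionals, Lemma 2 yields a *test space* for $u$. This is a finite-dimensional space $Z$ of variations on which $\lambda Q_u$ has index at least $2m$ for every $\lambda\neq0$.

The next lemma uses a test space to leave a singular point without changing the end-point. It is stated for sequences because we need uniformity.

**Lemma 3.** *Let $Z$ be a Euclidean space. Let $\Phi_n$, $n=1,2,\dots,\infty$, be smooth maps from a neighborhood of $0\in Z$ to a vector space of dimension at most $m$, with $\Phi_n(0)=0$ and $\Phi_n\to\Phi_\infty$ in $C^3$. Let $Q$ be the quadratic part of $\Phi_\infty$, and suppose that $\lambda Q$ has index at least $2m$ for every $\lambda\ne0$.*

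*Then for each $\varepsilon>0$ there are, along a subsequence and for $n=\infty$, continuous paths $h_n:[0,1]\to Z$ such that*

$$h_n(0)=0,\qquad |h_n(\theta)|<\varepsilon,\qquad\Phi_n(h_n(\theta))=0,\qquad h_n(1)\to h_\infty(1),$$

*and $D\Phi_n(h_n(\theta))$ is onto for $\theta>0$.*

**Proof:** Let $d=\dim Z-m$. Choose linear isometries $\iota_n:\mathbb R^d\to\ker D\Phi_n(0)$, and pass to a subsequence along which $\iota_n\to\iota_\infty$. Then $D\Phi_\infty(0)\iota_\infty=0$. Each $\lambda Q\iota_\infty$ with $\lambda\neq0$ has index at least $m$, so $Q\iota_\infty$ has a regular zero $a_0$ by Property 4.

By Taylor's formula,

$$\Psi_n(t,a):=t^{-2}\Phi_n(t\iota_na)=\int_0^1(1-\theta)\,D^2\Phi_n(\theta t\iota_na)(\iota_na,\iota_na)\,d\theta .$$

These maps extend to $t=0$ and converge in $C^1$ near $(0,a_0)$, and $\Psi_\infty(0,\cdot)=Q\iota_\infty$. Apply the implicit function theorem with the parameter $(n,t)$ near $(\infty,0)$. For large $n$ and $|t|\le t_1$ it gives zeros $a_n(t)$ of $\Psi_n(t,\cdot)$, continuous in $(n,t)$, at which $\partial_a\Psi_n$ is onto. Take $t_1>0$ small and put $h_n(\theta)=\theta t_1\,\iota_na_n(\theta t_1)$. ∎

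**Proposition 1.** *Assume* (K). *Then $F_\Delta$ is open at every control. Moreover, for each compact set $\mathcal K\subset\mathcal U$ and each $\varepsilon>0$ there is $r>0$ such that every $u\in\mathcal K$ admits the following two continuous maps into a finite-dimensional space of variations, both with values of $\mathcal U$-norm less than $\varepsilon$:*

1. *a path $h(\theta)$, $0\le\theta\le1$, with $h(0)=0$ and $F_\Delta(u+h(\theta))=F_\Delta(u)$;*
2. *a correction $\beta(u',Y)$, defined for $u'$ near $u$ and $Y\in\mathfrak g$ with $|Y|<r$, such that $\beta(u',0)=0$ and*
$$F_\Delta\big(u'+h(1)+\beta(u',Y)\big)=F_\Delta\big(u'+h(1)\big)\,e^Y .$$

**Proof:** Apply Lemma 3 to the constant sequence $\Phi_u$ on a test space. It gives nonsingular controls arbitrarily close to $u$ with the same end-point. Hence $F_\Delta$ is open at $u$.

Suppose the second assertion fails for $u_n\in\mathcal K$ with $r=1/n$. We may assume $u_n\to u_\infty$. Apply Lemma 3 to the maps $\Phi_{u_n}$ on a test space $Z$ for $u_\infty$, and put $v_\infty=u_\infty+h_\infty(1)$. Then $\Phi_{v_\infty}|_Z$ is a submersion at $0$.

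Restrict to a subspace of $Z$ on which its derivative is invertible. The inverse function theorem with parameters solves $\Phi_v(\beta)=Y$ for $v$ near $v_\infty$ and $|Y|<r_*$, with some $r_*>0$. The solution is continuous, has norm less than $\varepsilon$, and vanishes at $Y=0$. Since $u_n+h_n(1)\to v_\infty$, the assertion holds for $u_n$ with $r=r_*$ when $n$ is large. This is a contradiction. ∎

## IV. Steering in short time

In this section $\mathfrak h$ may be any subspace of $\mathfrak g$.

Call a continuous curve $c:\mathbb R\to G$ with $c(0)=I$ *fast* if the following holds for all $R,\eta>0$. There are a time $\tau<\eta$ and a continuous map $a\mapsto v_a$ from $[-R,R]$ to a finite-dimensional space of variations on $[0,\tau]$, such that

$$v_0=0,\qquad\|F_{[0,\tau]}(v_a)-c(a)\|<\eta\quad\text{for }|a|\le R .$$

Products of fast curves are fast, by concatenation of controls. So are locally uniform limits of fast curves, and reparametrizations $c(\varphi(a))$ with $\varphi$ continuous and $\varphi(0)=0$.

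Let $\mathfrak f$ be the set of $X\in\mathfrak g$ for which $a\mapsto e^{aX}$ is fast. Short pulses of area $a$ show that $\mathfrak h\subset\mathfrak f$. The Trotter formula shows that $\mathfrak f$ is a subspace. The commutator formula, with $a$ written as the product of $\operatorname{sgn}(a)|a|^{1/2}$ and $|a|^{1/2}$, shows that $\mathfrak f$ is a Lie subalgebra.

**Lemma 4.** *If $E$ is a port with $E\circ E\subset\mathfrak f$, then $E_j\circ E_j\subset\mathfrak f$ for all $j$. In particular* (K) *implies $\mathfrak f=\mathfrak g$.*

**Proof:** We first show that

$$x\circ x\in\mathfrak f\ \Longrightarrow\ x\circ Ax\in\mathfrak f. \tag{7}$$

Put $X=x\circ x$. By (3), $[X,[X,A]]=2cX$ for a scalar $c$. Hence $e^{sX}Ae^{-sX}=A+s[X,A]+cs^2X$, and

$$e^{aX/\tau}\,\exp\!\Big(\tau A-\frac{ca^2}{\tau}X\Big)\,e^{-aX/\tau}=\exp\big(\tau A+a[X,A]\big).$$

For small $\tau$ the right side is uniformly close to $e^{a[X,A]}$ on $|a|\le R$. Fix such a $\tau$.

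The middle factor on the left is the uniform limit of $\big(e^{\tau A/n}e^{-ca^2X/(n\tau)}\big)^n$. Thus the left side is approximated by a finite product of fast curves and of free evolutions with total duration $\tau$. It can be realized as accurately as we wish in time less than $2\tau$, by controls that are continuous in $a$ and vanish at $a=0$. Since $[X,A]=-2\,x\circ Ax$, this proves (7).

Now suppose $E_j\circ E_j\subset\mathfrak f$. For $x,y\in E_j$, the algebra $\mathfrak f$ contains

$$[\,y\circ y,\ x\circ Ax\,]=2\omega(y,x)\,y\circ Ax+2\omega(y,Ax)\,x\circ y .$$

So $y\circ Ax\in\mathfrak f$ whenever $\omega(y,x)\ne0$. Such pairs are dense in $E_j\times E_j$, and therefore $E_j\circ E_{j+1}\subset\mathfrak f$.

Finally choose $e,e'\in E$ with $\omega(e,e')=1$. For $z,z'\in E_{j+1}$,

$$[\,e\circ z,\ e'\circ z'\,]\equiv z\circ z'\pmod{E\circ E_{j+1}} .$$

Hence $E_{j+1}\circ E_{j+1}\subset\mathfrak f$. ∎

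From now on $D=[0,1]^d$ with $d\ge0$, and $\xi\mapsto u_\xi$ is a continuous map from $D$ to $\mathcal U$.

**Proposition 2.** *Suppose $\mathfrak f=\mathfrak g$. Let $\gamma:D\times[0,1]\to G$ be continuous with $\gamma(\xi,0)=F(u_\xi)$, and let $\eta>0$. Then there is a continuous $v:D\times[0,1]\to\mathcal U$ such that*

$$v(\xi,0)=u_\xi,\qquad v(\xi,\sigma)=u_\xi\ \text{ on }[0,T/2],\qquad\|F(v(\xi,\sigma))-\gamma(\xi,\sigma)\|<\eta .$$

**Proof:** Put $g(\xi,\sigma)=\gamma(\xi,\sigma)F(u_\xi)^{-1}$. After a reparametrization of $\sigma$ that changes $\gamma$ by less than $\eta/2$, we may assume $g=I$ for $\sigma\le\sigma_*$, where $\sigma_*>0$.

Write $g$ as the ordered product of the factors $g(\xi,l\sigma/n)\,g(\xi,(l-1)\sigma/n)^{-1}$, $l=n,\dots,1$. For large $n$ all factors are close to $I$. Canonical coordinates of the second kind then express $g$ as a finite product of terms $e^{a_i(\xi,\sigma)X_i}$, with continuous $a_i$ that vanish for $\sigma\le\sigma_*$.

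Every $X_i$ lies in $\mathfrak f$. So there are arbitrarily small $\tau$ and continuous families $w(\xi,\sigma)$ of variations on $[T-\tau,T]$, zero for $\sigma\le\sigma_*$, whose propagators on that interval are uniformly as close to $g$ as we wish.

Take a smooth $\chi:[0,T]\to[0,1]$ equal to $0$ on $[0,T-2\tau]$ and to $1$ on $[T-\tau,T]$. Define

$$v(\xi,\sigma)=\big(1-\min(\sigma/\sigma_*,1)\,\chi\big)u_\xi+w(\xi,\sigma).$$

The original control is thus switched off on $[T-\tau,T]$ before $w$ is switched on. Since $\{u_\xi\}$ is compact in $L^1$, the integrals $\int_{T-2\tau}^T|u_\xi|$ tend to zero uniformly as $\tau\to0$. Hence $F(v)$ is uniformly as close to $gF(u_\xi)=\gamma$ as we wish. ∎

## V. Topology analysis of the control landscape

The error left by Proposition 2 must be removed exactly, by a correction that starts from zero even at singular controls. We do this with several time windows. At each parameter value, at least one window has been made nonsingular by Proposition 1, and it absorbs the errors of the others.

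**Proposition 3.** *Assume* (K), *and fix an interval $\Delta$ and a family $u_\xi$. There is $\delta>0$ with the following property. For every continuous $Y:D\times[0,1]\to\mathfrak g$ with $|Y|<\delta$ and $Y(\xi,0)=0$, there is a continuous map $w:D\times[0,1]\to\mathcal U$, whose values are variations on $\Delta$, such that*

$$w(\xi,0)=0,\qquad F_\Delta\big(u_\xi+w(\xi,\sigma)\big)=F_\Delta(u_\xi)\,e^{Y(\xi,\sigma)} .$$

**Proof:** *Constants.* Divide $\Delta$ into $n=d+2$ consecutive windows with propagators $F_1,\dots,F_n$. Put $P_0=I$ and $P_c=F_c\cdots F_1$, so that $P_n=F_\Delta$. Let $C\ge1$ bound the norms of $\mathrm{Ad}\,P_c(v)$ for all $c$ and all $v$ within distance $n$ of the family $\{u_\xi\}$.

For $j\ge1$, let $r_j$ be a radius given by Proposition 1 for this family and $\varepsilon=2^{-j}$, valid in every window. Take the $r_j$ decreasing, and so small that

$$|\log(e^Xe^{X'})|\le3\max(|X|,|X'|)\qquad\text{for }|X|,|X'|\le r_1 .$$

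Put $\delta_j=r_{j+2}/(4C)$ and $\delta=\delta_1$. Choose decreasing $\eta_j>0$ such that, for all $\xi$ and $v$,

$$\max_c\|F_c(v)-F_c(u_\xi)\|\le\eta_j\ \Longrightarrow\ \big|\log\big(F_\Delta(v)^{-1}F_\Delta(u_\xi)\big)\big|\le\delta_j. \tag{8}$$

Given $Y$, choose $1=\sigma_1>\sigma_2>\dots\to0$ such that $|Y|<\delta_j$ for $\sigma\le\sigma_j$. A point $(\xi,\sigma)$ of $\Sigma=D\times(0,1]$ has *level* $j$ if $\sigma_{j+1}<\sigma\le\sigma_j$.

*A colored cover.* Let $x=(\xi,\sigma)$ have level $j$. In each window $c$, Proposition 1 with $\varepsilon=2^{-j}$ gives a path $h_{x,c}$ and a correction $\beta_{x,c}$ for $u_\xi$. Choose a neighborhood $O_x$ of $x$ such that for all $(\xi',\sigma')\in O_x$:

- the level of $(\xi',\sigma')$ differs from $j$ by at most one;
- $u_{\xi'}$ lies in the domain of every $\beta_{x,c}$;
- $\|F_c(u_{\xi'}+h_{x,c}(\theta))-F_c(u_{\xi'})\|\le\eta_j$ for all $c$ and $\theta$.

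The last condition can be met because its left side vanishes at $\xi'=\xi$.

The cover $\{O_x\}$ has a locally finite open refinement $\{O_\alpha\}$ with colors $c(\alpha)\in\{1,\dots,n\}$, such that distinct sets of the same color are disjoint. To obtain it, triangulate $\Sigma$ so that the vertex stars refine the cover. Then take the open vertex stars of the barycentric subdivision, each colored by the dimension of the simplex whose barycenter is its center.

For each $\alpha$ choose $x$ with $O_\alpha\subset O_x$, and put $h_\alpha=h_{x,c(\alpha)}$ and $\beta_\alpha=\beta_{x,c(\alpha)}$. Take a partition of unity $\rho_\alpha$ with $\operatorname{supp}\rho_\alpha\subset O_\alpha$. Take continuous $\chi_\alpha:\Sigma\to[0,1]$, supported in $O_\alpha$ and equal to $1$ on $\operatorname{supp}\rho_\alpha$.

*The correction.* On $\Sigma$ define

$$v=u_\xi+\sum_\alpha h_\alpha(\chi_\alpha),\qquad Y'=\log\big(F_\Delta(v)^{-1}F_\Delta(u_\xi)\,e^Y\big).$$

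Consider a point of level $j$, and put $j'=\max(j-1,1)$. It lies in at most one $O_\alpha$ of each color, and these sets come from points whose levels are between $j'$ and $j+1$. By (8), $|Y'|\le3\delta_{j'}$, so $C|Y'|<r_{j+1}$. We may therefore define

$$w=\sum_\alpha h_\alpha(\chi_\alpha)+\sum_\alpha\beta_\alpha\big(u_\xi,\ \rho_\alpha\,\mathrm{Ad}\,P_{c(\alpha)-1}(v)\,Y'\big),$$

where each term is extended by zero outside $O_\alpha$. This map is continuous on $\Sigma$. At level $j$ we have $\|w\|\le2n\,2^{-j'}$, so $w$ extends continuously by zero to $\sigma=0$.

Let $\rho^{(c)}$ be the sum of the $\rho_\alpha$ of color $c$. Wherever $\rho_\alpha>0$, the control $v$ equals $u_\xi+h_\alpha(1)$ on the window $c(\alpha)$. Hence, for every $c$,

$$F_c(u_\xi+w)=P_c(v)\,e^{\rho^{(c)}Y'}P_{c-1}(v)^{-1}.$$

The product over $c$ telescopes to $F_\Delta(v)e^{Y'}=F_\Delta(u_\xi)e^Y$. ∎

**Theorem 1.** *Consider system* (4) *with any $A\in\mathfrak g$, any port $E$ satisfying* (K), *and any $T>0$. Then $F:\mathcal U\to\mathrm{Sp}(2N,\mathbb R)$ is open and surjective, and it is a Serre fibration.*

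**Proof:** Openness is part of Proposition 1.

Let $\gamma:D\times[0,1]\to G$ be a homotopy with $\gamma(\xi,0)=F(u_\xi)$. Take $\delta$ from Proposition 3 for $\Delta=[0,T/2]$. Then take $v$ from Lemma 4 and Proposition 2, so accurate that $Y=\log(F(v)^{-1}\gamma)$ satisfies $|Y|<\delta$. We have $Y(\xi,0)=0$, so Proposition 3 supplies $w$. Since $v=u_\xi$ on $\Delta$,

$$F(v+w)=F_{[T/2,T]}(v)\,F_\Delta(u_\xi)\,e^Y=F(v)\,e^Y=\gamma .$$

Thus $v+w$ is a lift of $\gamma$ starting at $u_\xi$, and $F$ is a Serre fibration. Since $G$ is path connected, the case $d=0$ gives surjectivity. ∎

It follows that, for any function on $G$, a control $u$ is a local minimum of the composite with $F$ exactly when $F(u)$ is a local minimum on $G$. For the cost (1) we obtain the following description.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold for every target $W\in\mathrm{Sp}(2N,\mathbb R)$.*

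1. *Every local minimum $u$ of $\mathcal J\circ F$ satisfies $F(u)=W$.*
2. *Every control with $F(u)\ne W$ is joined to an exact solution by a continuous path in $\mathcal U$ along which the error strictly decreases.*
3. *If $u$ is a critical point of $\mathcal J\circ F$ but $F(u)$ is not a critical point of $\mathcal J$, then the Hessian at $u$ has infinite index.*
4. *The solution set $F^{-1}(W)$ is weakly homotopy equivalent to the based loop space of $\mathrm U(N)$. In particular its path components are indexed by one integer winding number.*

**Proof:** The only local minimum of $\mathcal J$ on $G$ is $W$ [2], and the Appendix gives a short proof. Openness then gives (1).

The Appendix also gives a path from $F(u)$ to $W$ along which $\mathcal J$ strictly decreases. Its lift gives (2).

For (3), let $\lambda\ne0$ be the derivative of $X\mapsto\mathcal J(F(u)e^X)$ at $0$. On $\ker L_u$, which has finite codimension, the second-order term of $\mathcal J\circ F$ is $\lambda Q_u$. Now apply Lemma 2.

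For (4), $\mathcal U$ is contractible, so the fiber of $F$ is weakly equivalent to the loop space of $G$. By polar decomposition $G$ deformation retracts onto $\mathrm U(N)$, whose fundamental group is $\mathbb Z$. ∎

Numerical searches use finitely many parameters. Let $\mathcal U_n$ be the space of controls that are constant on each of $n$ equal time slices.

**Corollary.** *Under the hypotheses of Theorem 1, for each $R>0$ there is $n_0$, independent of the target, with the following property. For $n\ge n_0$, every local minimum $u$ of $\mathcal J\circ F$ on $\mathcal U_n$ that has $\|u\|_{L^2}\le R$ is an exact solution.*

**Proof:** It suffices to show that, for large $n$, the map $F|_{\mathcal U_n}$ is open at each control of norm at most $R$. Suppose it is not open at such controls $u_n\in\mathcal U_n$ for infinitely many $n$. Along a subsequence, $u_n\to u_\infty$ weakly in $L^2$. The Arzelà–Ascoli theorem and the integral form of (4) give $S_{u_n}\to S_{u_\infty}$ uniformly.

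Let $Z$ be a test space for $u_\infty$, and let $\pi_n$ average over the slices. Then $\pi_nh\to h$ uniformly for $h\in Z$. By the Dyson series, the maps $h\mapsto\Phi_{u_n}(\pi_nh)$ converge with all derivatives to $\Phi_{u_\infty}$ near $0\in Z$. For some $n$, Lemma 3 now gives regular points of $F|_{\mathcal U_n}$ arbitrarily close to $u_n$ with the same end-point. This is a contradiction. ∎

## VI. Landscapes with several independently controlled modes

A single mode may violate (K), for instance in a lattice with symmetries. Suppose then that there are several ports $E^{(1)},\dots,E^{(\ell)}$, and that

$$\mathfrak h=\sum_iE^{(i)}\circ E^{(i)} .$$

The couplings between different ports need not be controlled. We work port by port inside subgroups and then compose the results.

**Theorem 3.** *Suppose that $A$ and $\mathfrak h$ generate the Lie algebra $\mathfrak g$, and let $T>0$. Then $F$ is surjective, and it is open at every control that is $C^\infty$ on some subinterval. No such control is a trap for any target.*

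**Proof:** Let $u$ be smooth on an open interval $\Delta'$. Take $S=S_u$ and $\Phi_u$ relative to $[0,T]$. Let $V_i$ be the span of the spaces $S(t)^{-1}E^{(i)}$ for $t\in\Delta'$. Shrink $\Delta'$ until $\sum_i\dim V_i$ is minimal. Each $V_i$ is then unchanged on passing to a subinterval. Put $\mathfrak k_i=V_i\circ V_i$.

*One port.* Fix $i$ and an open subinterval of $\Delta'$, and consider variations supported there with values in $E^{(i)}\circ E^{(i)}$. For these, $\tilde h$ and hence $\Phi_u(h)$ take values in the subalgebra $\mathfrak k_i$. Let $\lambda$ be a nonzero functional on $\mathfrak k_i$, and let $b(t)=S(t)^{-1}|_{E^{(i)}}$.

Suppose that $\lambda(b(t)x,b^{(k)}(t)y)$ vanishes on the subinterval for all $k,x,y$. Differentiating shows that $\lambda$ vanishes on $O(t)\times O(t)$, where $O(t)=\sum_k\operatorname{im}b^{(k)}(t)$. Near a time where $\dim O(t)$ is maximal, these spaces form a smooth bundle closed under differentiation. They are therefore constant there, and equal to $V_i$. This gives $\lambda=0$, a contradiction.

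Take the least $k$ for which the expression does not vanish identically. Taylor's formula in $s$ then gives (6). Lemma 1 provides a test space as before, and Lemma 3 applies. Thus arbitrarily small variations of port $i$, supported in any given subinterval of $\Delta'$, make $\Phi_u$ cover a neighborhood of $0$ in $\mathfrak k_i$.

*Composition.* Let $\mathfrak k$ be the Lie algebra generated by the $\mathfrak k_i$, and put

$$\mathfrak m=\{X\in\mathfrak g:\ S(t)^{-1}XS(t)\in\mathfrak k\text{ for all }t\in\Delta'\}.$$

This is a subalgebra containing $\mathfrak h$. For $X\in\mathfrak m$, differentiation gives $S^{-1}[X,A+u]S\in\mathfrak k$. Since $[X,u(t)]\in\mathfrak m$, we get $[X,A]\in\mathfrak m$. So $\mathfrak m$ is a nonzero ideal of the simple algebra $\mathfrak g$, and $\mathfrak k=\mathfrak g$.

By the local form of Chow's theorem, there is a finite sequence $i_1,\dots,i_n$ such that $\exp(B_n)\cdots\exp(B_1)$ is a neighborhood of $I$ for any neighborhoods $B_l$ of $0$ in $\mathfrak k_{i_l}$. Use port $i_l$ in the $l$-th of $n$ consecutive subintervals of $\Delta'$. Then

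$$F(u+h_1+\dots+h_n)=F(u)\,e^{\Phi_u(h_n)}\cdots e^{\Phi_u(h_1)} .$$

Hence $F$ is open at $u$. As in Theorem 2, $u$ is not a trap.

*Surjectivity.* By Lemma 4, $\mathfrak f$ contains each $E^{(i)}_{2N-1}\circ E^{(i)}_{2N-1}$. The algebra generated by these spaces contains $\mathfrak h$ and is invariant under $\mathrm{ad}\,A$. It is thus a nonzero ideal, and $\mathfrak f=\mathfrak g$. Proposition 2 gives controls $v$ that vanish on $[0,T/2]$ and have $F(v)$ arbitrarily close to $W$. Openness of $F_{[0,T/2]}$ at $0$ supplies the remaining factor $F(v)^{-1}W$. ∎

## VII. Examples

**A chain driven at one end.** Let

$$H_0=\sum_{j=1}^N\Big(\frac{p_j^2}{2\mu_j}+\frac{\kappa_jq_j^2}{2}\Big)+\sum_{j=1}^{N-1}\gamma_j\,q_jq_{j+1},$$

with $\mu_j>0$, $\gamma_j\ne0$, and $\kappa_j$ of any sign. On the coordinate vectors, with $\gamma_0=\gamma_N=0$,

$$Ae_{p_j}=\mu_j^{-1}e_{q_j},\qquad Ae_{q_j}=-\kappa_je_{p_j}-\gamma_{j-1}e_{p_{j-1}}-\gamma_je_{p_{j+1}} .$$

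So the first mode satisfies (K). Since (K) is the nonvanishing of some minor, this also shows that it holds for an open dense set of drifts.

By Theorem 2, the SUM gate considered in [2, 3] can be realized exactly between any two sites, in any prescribed time, by modulating the first site alone. Its landscape has no traps. Choosing an orthogonal symplectic target and repeating the control periodically makes every motion of the chain bounded, even if the free chain is unstable.

**A trap created by removing one control.** Let $N=2$ and $z_j=(q_j,p_j)$. Take the beam splitter $A(z_1,z_2)=(z_2,-z_1)$, with $T=\pi/2$ and $W=I$. Condition (K) holds, and $\mathfrak h$ consists of the traceless $2\times2$ matrices acting on $z_1$.

The control $u=0$ has error $8$. The first variation of the error is a multiple of $\int\mathrm{Tr}\,h=0$, so $u=0$ is critical. The propagator $e^{TA}$ is not a critical point of $\mathcal J$, because $\mathcal J(e^{tA})=8-8\cos t$. By Theorem 2, $u=0$ is a critical point of infinite index.

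Now allow only symmetric traceless $u$. This keeps both squeezing quadratures and removes the phase shift. The two remaining controls generate $E\circ E$, so the infimum of the error is still zero by Section IV. We claim that $u=0$ is a strict local minimum in $L^2$.

The first diagonal block of $e^{tA}$ is $(\cos t)I_2$. Hence the second-order term of the error is

$$\mathcal H(u)=\int_0^T\!\!\int_0^TK(t-s)\,\mathrm{Tr}\big(u(t)u(s)\big)\,ds\,dt,$$

where

$$K(r)=2\cos^2r-\tfrac12|\sin2r|=1-\frac1\pi+\cos2r+\frac2\pi\sum_{n\ge1}\frac{\cos4nr}{4n^2-1}.$$

Every term of the last expression is a positive semidefinite kernel. Put $y(t)=\int_0^tu$ and $\|y\|_*^2=\|y\|_{L^2}^2+|y(T)|^2$, and let $\bar y$ be the mean of $y$. The constant term of $K$ controls $|y(T)|^2$. By integration by parts and Parseval's identity, the series then controls $\|y-\bar y\|_{L^2}^2$. The term $\cos2r$ controls $\bar y$, since

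$$\int_0^Te^{2it}u\,dt=2\bar y-y(T)-2i\int_0^Te^{2it}(y-\bar y)\,dt .$$

Thus $\mathcal H(u)\ge c\|y\|_*^2$ with $c>0$.

To bound the remainder, let $g=e^{\zeta}$ solve $\dot g=ug$ with $g(0)=I$. We have $g-I=y+\int_0^tu(g-I)$ and $|y(t)|^2\le2\|u\|_{L^2}\|y\|_{L^2}$. For small $u$ it follows that

$$\|\zeta-y\|_\infty=O\big(\|u\|_{L^2}\|y\|_{L^2}\big).$$

Write $S=gR$, so that $\dot R=e^{-\zeta}Ae^{\zeta}R$. The Dyson series expresses the error as a power series in $\zeta(\cdot)$ and $\zeta(T)$. Its linear part vanishes, because $u=0$ is critical for all three controls. Its quadratic part is bounded in the norm $\|\cdot\|_*$ and equals $\mathcal H(u)$ at $\zeta=y$. Its higher terms sum to $O(\|\zeta\|_\infty\|\zeta\|_*^2)$. Therefore

$$\mathcal J(F(u))\ge8+\big(c-O(\|u\|_{L^2})\big)\|y\|_*^2 ,$$

and $u=0$ is a trap. In Theorem 2 it is thus not enough that the controls generate $E\circ E$ as a Lie algebra.

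## VIII. Conclusion

For a linear Hamiltonian network with full quadratic control of one mode, Kalman's condition is all that is needed to carry the kinematic analysis of [2] over to control space. It gives exact controllability in every time, the absence of traps, monotone paths from every control to a solution, and the weak homotopy type of the solution set. No recurrence, genericity or nonsingularity assumption is required.

The results concern controls of unrestricted amplitude and a cost without a fluence penalty. They show that descending paths exist, but they do not show that a particular gradient iteration stays bounded, and they give no convergence rate. For several independent ports, openness at controls that are nowhere smooth and the fibration property are not proved here.

## Appendix: Descent paths on the symplectic group

We first reprove that $W$ is the only local minimum of (1). The critical equation and the commutation argument are those of [2].

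Put $P=S^TS$ and $B=W^TS$. For $X\in\mathfrak g$,

$$\mathcal J(Se^X)=\mathcal J(S)+2\,\mathrm{Tr}\big((P-B)X\big)+\|SX\|^2+\mathrm{Tr}\big((P-B)X^2\big)+O(|X|^3).$$

For symplectic $M$ we have $M-M^{-1}\in\mathfrak g$ and $\mathrm{Tr}(M^{-1}X)=-\mathrm{Tr}(MX)$. So $S$ is critical exactly when $P-P^{-1}=B-B^{-1}$. In that case $B$ commutes with $P-P^{-1}$, and hence with the positive definite matrix $P$. It follows that

$$(B-P)(B+P^{-1})=0 .$$

If $S\ne W$, then $B\ne P$, so $B+P^{-1}$ is singular. Its kernel is $P$-invariant and contains a unit vector $v$ with $Pv=\mu v$ and $Bv=-v/\mu$, where $\mu>0$.

Let $\Pi$ be the orthogonal projection onto the span of $v$ and $Jv$, and take $X=J\Pi$. Then $XX^T=\Pi=-X^2$. Since $J^TBJ=B^{-T}$, the second-order term equals

$$\mathrm{Tr}(B\Pi)=v^TBv+v^TB^{-T}v=-\mu^{-1}-\mu<0 .$$

Thus $S$ is not a local minimum.

Next, $\mathcal J$ is a proper polynomial function on the real algebraic manifold $G$, so it has finitely many critical values. From a noncritical point, the negative gradient flow strictly decreases $\mathcal J$ and converges to a critical point, by Łojasiewicz's theorem. From a critical point $S\ne W$, the curve selection lemma gives an analytic arc into $\{\mathcal J<\mathcal J(S)\}$, and $\mathcal J$ is strictly decreasing on an initial piece of that arc. Alternating these two steps finitely many times gives a path to $W$ along which $\mathcal J$ strictly decreases.
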